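# The Cost of Linearizing Controlled Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study intensity models in which the log-hazard solves a controlled differential equation, and we ask how well any fixed feature map, such as the signature, can linearize them. For Lipschitz covariate paths and vector fields in a Hölder ball of order $\gamma>1$, we prove that the best $m$ features have worst-case uniform error of exact order $(\log m)^{-\gamma(\gamma+1)}$. For Lipschitz fields ($\gamma=1$) this holds up to a power of $\log\log m$. The exponent is the same in every latent dimension and for any number $d\ge2$ of channels. The truncated signature does no better than $(\log m)^{-\gamma}$. We then turn to survival data with a scalar state and fully observed paths. Consider estimators that are linear in bounded features chosen without the event times, with coefficient norm polynomial in the sample size $n$. Their minimax Kullback–Leibler risk has order $(\log n)^{-2\gamma(\gamma+1)}$, up to a power of $\log\log n$ when $\gamma=1$. Fitting the vector field itself gives a polynomial rate.

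## 1 Introduction

The risk that a patient relapses or a machine fails usually depends on a whole history of measurements. Bleistein et al. (2024) describe this dependence by a scalar latent state. An individual with covariate path $x$ and static features $\mathbf W$ has intensity $\exp(z(t)+\beta^\top\mathbf W)$, where $z$ solves the controlled differential equation (CDE)
$$dz(t)=G(z(t))\,dx(t),\qquad z(0)=0. \tag{1}$$
One can estimate the vector field $G$ directly, as neural CDEs do (Kidger et al., 2020). One can also replace $z(t)$ by a linear function of the signature of $x$, which gives their convex estimator CoxSig.

The model is well defined for any Lipschitz $G$. The risk bound for CoxSig, however, requires an infinitely differentiable field whose signature expansion converges (their Assumption 4 and Theorem 3.1). We determine what linearization can achieve under finite smoothness, with the signature or with any other features.

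**Learning with Signatures.** The expansion behind CoxSig follows Fermanian et al. (2021). Horvath et al. (2026) obtain sharp polynomial rates in the truncation depth for integrals of smooth functions along diffusions. Abi Jaber et al. (2026) bound truncation and discretization errors of signature expansions. Ferrucci et al. (2026) optimize the storage of log-signatures for solving linear CDEs, and Gusev et al. (2026) study the limits caused by sparse observation. These works concern signature representations or missing measurements. To our knowledge, the error of the best linear representation of (1) was unknown.

**Lower Bounds for Fixed Features.** A linear model cannot approximate many orthogonal functions at once, and parities are the usual example (Ben-David et al., 2002; Allen-Zhu & Li, 2019; Hsu, 2025). We use this argument too. In those works the input dimension grows. Here all dimensions are fixed, and the task is to pack as many parities as possible into a function of one variable.

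**From Query Algorithms to Low Rank.** Holomorphic solution maps essentially preserve polynomial decay of widths (Cohen & DeVore, 2016), but that theory does not cover fields of finite smoothness. Our upper bound instead draws on the quantum algorithms for initial value problems of Kacewicz (2006), and on the fact that such algorithms have polynomial outcome probabilities (Beals et al., 2001). The proof itself uses only classical approximation theory.

**Contributions.** We find the Kolmogorov width of the solution class of (1), up to constants for $\gamma>1$ and up to iterated logarithms for $\gamma=1$. The lower bound comes from an explicit scalar CDE that computes parities. The matching upper bound rests on a composition inequality that lets us apply Grönwall's lemma to approximation errors. We then deduce the corresponding statistical rate, and show that a single field and covariate law force it up to iterated logarithms.

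**Summary.** Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the hard instance. The proofs are in the supplementary material.

## 2 Linearizing Models with Controlled Latent States

### 2.1 The Data

Fix $d\ge2$, a latent dimension $p\ge1$, a smoothness $\gamma\ge1$ and a radius $R>0$. Put $r=\lceil\gamma\rceil-1$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $|\nu|$ for the order of a multi-index. Unless stated otherwise, constants $c,C>0$ depend only on $d,p,\gamma,R$.

**Assumption 1.** The path $x:[0,1]\to\mathbb R^d$ starts at $0$, satisfies $|x(t)-x(s)|\le|t-s|$, and has time as its last channel.

**Assumption 2.** The field $G:\mathbb R^p\to\mathbb R^{p\times d}$ is of class $C^r$, with $|\partial^\nu G|\le R$ for $|\nu|\le r$, and
$$|\partial^\nu G(y)-\partial^\nu G(y')|\le R|y-y'|^{\gamma-r}\qquad\text{for }|\nu|=r.$$

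Let $\mathcal X$ and $\mathcal G$ be the sets of such paths and fields. Rescaling time or the covariates only changes $R$, which is arbitrary. The case $p=\gamma=1$ is the Lipschitz model of Bleistein et al. (2024), with the field truncated outside the range of the state.

We write $z_G(x,t)$ for the solution of (1), so that $|z_G|\le dR$. It is a function of the *history* $x(\cdot\wedge t)$. The set $\mathcal H$ of all histories is compact for the uniform norm.

### 2.2 Linear Representations

We measure a representation either by its dimension or by the norm of its coefficients.

**Definition 2.1.** The *width* of the model is
$$\mathcal E_m=\inf_V\ \sup_{G\in\mathcal G}\ \inf_{f\in V^p}\|z_G-f\|_\infty,$$
where $V$ ranges over spaces of bounded Borel functions on $\mathcal H$ with $\dim V\le m$.

**Definition 2.2.** A *linearization of size $m$* is a set $\mathcal F=\{\langle\alpha,\Phi\rangle:\|\alpha\|_2\le m\}$, where $\Phi:\mathcal H\to\ell^2$ is Borel and $\|\Phi\|_2\le1$ everywhere.

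The full signature has bounded norm on $\mathcal H$. Hence the CoxSig predictors $\alpha^\top\mathbf S_N$ with $\|\alpha\|_2\le B_\alpha$ lie in a single linearization of size $CB_\alpha$, for all depths $N$ at once. Finite-dimensional models are covered as well.

**Lemma 2.3.** *If $\dim V\le m$, then $\{f\in V:\|f\|_\infty\le B\}$ is contained in a linearization of size $mB$.*

Indeed, Auerbach's lemma gives a basis $(\varphi_i)$ of $V$ with $\|\varphi_i\|_\infty=1$ and coordinate functionals of norm one. Take $\Phi=(\varphi_i)/\sqrt m$.

## 3 Theoretical Limits

### 3.1 The Approximation Problem

Put $\mathsf L(m)=1$ if $\gamma>1$, and $\mathsf L(m)=(\log\log m)^7$ if $\gamma=1$.

**Theorem 3.1 (Width of the model).** *Under Assumptions 1 and 2, for all $m\ge16$,*
$$c\,(\log m)^{-\gamma(\gamma+1)}\le\mathcal E_m\le C\,\mathsf L(m)\,(\log m)^{-\gamma(\gamma+1)}.$$
*The upper bound is achieved by continuous features.*

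**Proposition 3.2 (The signature is suboptimal).** *Let $p=1$. For every depth $N\ge1$,*
$$\sup_{G\in\mathcal G}\inf_\alpha\|z_G-\alpha^\top\mathbf S_N\|_\infty\ge cN^{-\gamma}.$$

These statements have three consequences.

1. Uniform accuracy $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-1/(\gamma(\gamma+1))}))$ features when $\gamma>1$, and $\exp(\varepsilon^{-1/2+o(1)})$ when $\gamma=1$. This holds however small $R$ is.
2. The truncated signature has at least $d^N$ coordinates, so it needs at least $\exp(c\varepsilon^{-1/\gamma})$ of them. Optimal features divide this power of $1/\varepsilon$ by $\gamma+1$.
3. A scalar state driven by time and one covariate has the same exponent as a state of any fixed dimension. Taking as features the solutions for a net of $\mathcal G$ would only give the bound $(\log m)^{-\gamma/p}$.

### 3.2 The Learning Problem

Take $p=1$ and no static features. An individual has a fully observed path $x$ with law $\mu$ on $\mathcal X$, and an event time with conditional hazard $\exp(z_G(x,t))$, censored at time $1$. Let $T$ be the observed time and $\Delta$ the event indicator. The negative log-likelihood of a candidate log-intensity $f$ is
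$$\ell(f)=\int_0^Te^{f(x,t)}\,dt-\Delta f(x,T).$$
With $\Psi(u)=e^u-1-u$, its expected excess on a new individual is
$$\mathrm{KL}_\mu(G,f)=\int\!\!\int_0^1\Psi(f-z_G)\,\exp\Big(z_G(x,t)-\int_0^te^{z_G(x,s)}ds\Big)\,dt\,d\mu(x). \tag{2}$$
The exponential weight in (2) lies between $c$ and $C$.

An estimator $\hat f$ based on $n$ independent individuals is *$m$-linearized* if it always lies in a linearization of size $m$ chosen without the outcomes $(T^i,\Delta^i)$. The features may depend on the training paths and on independent randomness. The coefficients may depend on all the data.

### 3.3 A Risk Bound

**Theorem 3.3 (Risk of linearized estimators).** *In the setting of Section 3.2, under Assumptions 1 and 2, the following hold.*

*(i) Fix $\zeta>0$. For all large $n$, with constants that also depend on $\zeta$,*
$$\frac{c}{(\log n)^{2\gamma(\gamma+1)}}\le\inf_{\hat f}\ \sup_{\mu,\,G\in\mathcal G}\mathbb E\,\mathrm{KL}_\mu(G,\hat f)\le\frac{C\,\mathsf L(n)^2}{(\log n)^{2\gamma(\gamma+1)}},$$
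*where the infimum is over $n^\zeta$-linearized estimators.*

*(ii) There is a law $\mu$ with the following property. For every deterministic sequence of linearizations $\mathcal F_m$ of size $m$, some $G_\star\in\mathcal G$ satisfies, for all large $m$,*
$$\inf_{f\in\mathcal F_m}\mathrm{KL}_\mu(G_\star,f)\ge c\,(\log m)^{-2\gamma(\gamma+1)}(\log\log m)^{-4\gamma^2-2}.$$

*(iii) Maximum likelihood over a suitable finite subset of $\mathcal G$ has risk at most $Cn^{-2\gamma/(2\gamma+1)}$, uniformly in $\mu$ and $G$.*

We add three comments.

1. The lower bound in (i) applies to CoxSig whenever $B_\alpha$ grows at most polynomially in $n$. It holds for every penalty, every depth and every way of tuning them.
2. By Lemma 2.3, it also applies to polynomially many random features, such as randomized signatures (Cuchiero et al., 2020), if the fitted log-intensity is polynomially bounded.
3. Part (iii) is a routine sieve bound, included for comparison. It shows that the logarithmic rate is caused by linearization.

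## 4 An Explicit Hard Instance

**A Covariate that Acts as a Switch.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. For $0<w\le1$, define the bump
$$\psi_{y,w}=\kappa w^\gamma\,\psi\big((\cdot-y)/w\big),$$
and call $(y-w/2,y+w/2)$ its base.

Choose $\kappa\in(0,1/4]$ so small that every signed sum $g$ of bumps with disjoint bases in $[0,1]$ satisfies the bounds of Assumption 2 with radius $R/2$. This is possible because the $j$-th derivative of a bump is $O(\kappa w^{\gamma-j})$, the Hölder constant of its $r$-th derivative is $O(\kappa)$, and two points meet at most two bases. Countable sums are allowed, since they converge in $C^r$.

With $\rho=\min(R,1)/2$, the field $G_g=(\rho-g,0,\dots,0,g)$ belongs to $\mathcal G$ for $p=1$. Drive it by $x(t)=(u(t),0,\dots,0,t)$ with $\dot u\in\{0,1\}$. Then
$$\dot z=\rho\quad\text{while }u\text{ moves},\qquad \dot z=g(z)\quad\text{while }u\text{ pauses}. \tag{3}$$

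**Computing Parities.** Take an interval $J=[y_0,y_0+|J|]\subset[0,\rho/4]$ and an integer $K\ge1$. Set
$$h=\frac{|J|}{K+2},\qquad y_i=y_0+ih,\qquad\omega=\frac{\kappa h^\gamma}{4K},\qquad\varepsilon=\kappa\omega^\gamma\ge c\,|J|^{\gamma^2}K^{-\gamma(\gamma+1)}. \tag{4}$$
For $\sigma\in\{0,1\}^K$, let
$$g_\sigma=\sum_{i=1}^K\sigma_i\,\psi_{y_i,h}+\sum_{j=0}^K(-1)^j\,\psi_{y_{K+1}+j\omega,\,\omega}.$$
Since $K\omega\le h/16$, the bases are disjoint and lie inside $J$.

For $\xi\in\{0,1\}^K$, define a path $x_\xi$ as follows. The control $u$ moves at unit speed. For each $1\le i\le K$, it pauses for a time $\xi_i/(4K)$ on reaching $y_i/\rho$. It stops for good on reaching $y_{K+1}/\rho$, at a time $t_\xi\le1/2$.

**Lemma 4.1.** *If $G_g\in\mathcal G$ and $g=g_\sigma$ on $J$, then for $t\in[1/2,1]$,*
$$z_{G_g}(x_\xi,t)=y_{K+1}+\omega\,\sigma^\top\xi+\varepsilon\,(-1)^{\sigma^\top\xi}(t-t_\xi).$$

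The wide bumps add up $\sigma^\top\xi$ in steps of size $\omega$, which is of order $K^{-\gamma-1}$. The narrow bumps read off the parity of this sum, and smoothness limits their height to $\omega^\gamma$. This is the origin of the exponent $\gamma(\gamma+1)$.

## 5 Conclusion

Under finite smoothness, every fixed linear representation of the controlled latent state model converges only logarithmically in the worst case. We have identified the best exponent, and the truncated signature does not reach it. Polynomial guarantees on the prediction risk of CoxSig therefore cannot extend to a full Hölder ball.

**Limitations.** A factor $(\log\log m)^7$ remains for Lipschitz fields. The optimal features are not meant for computation. The hard covariate laws are adversarial, and a particular law may allow faster rates. The risk is measured on a new individual, and its upper bounds assume fully observed paths. The lower bounds do not address features learned from the outcomes, nor the smaller class of fields with a convergent signature expansion. They therefore do not contradict the theorem of Bleistein et al. (2024).

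---

# Supplementary Material

## A Supplementary Mathematical Elements

The facts in this appendix are standard. Every $G\in\mathcal G$ is $pR$-Lipschitz. Its Taylor polynomial $\mathsf T_aG$ of degree $r$ at $a$ satisfies
$$|\partial^\nu G(y)-\partial^\nu\mathsf T_aG(y)|\le C|y-a|^{\gamma-|\nu|}\qquad(a,y\in\mathbb R^p,\ |\nu|\le r). \tag{5}$$

### A.1 Random Rounding with Polynomial Probabilities

We use the generalized Jackson kernel (DeVore & Lorentz, 1993, Chapter 7) in probabilistic form.

**Lemma A.1.** *For each integer $D\ge0$ and each $B>0$, there are random variables $\mathsf R_{D,B}(u)$, indexed by $u\in[-B,B]$, such that*
$$\big(\mathbb E|\mathsf R_{D,B}(u)-u|^\gamma\big)^{1/\gamma}\le\frac{CB}{D+1}.$$
*Moreover, for finitely many independent variables $\mathsf R_{D_i,B_i}(u_i)$, the probability that they fall jointly in a given Borel set is a polynomial in $(u_i)$, of degree at most $D_i$ in $u_i$.*

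*Proof.* By scaling, take $B=1$. Let $v=\lceil\gamma\rceil+1$ and $M=\lfloor D/v\rfloor+1\ge(D+1)/v$. Let $\Xi$ have density $\mathcal J(s)\propto(\sin(Ms/2)/\sin(s/2))^{2v}$ on $[-\pi,\pi]$. This is an even trigonometric polynomial of degree $v(M-1)\le D$. It is bounded by $CM(1+M|s|)^{-2v}$, so $\mathbb E|\Xi|^\gamma\le CM^{-\gamma}$.

For $\theta=\arccos u$, put $\mathsf R(u)=\cos(\theta+\Xi)$. Then $|\mathsf R(u)-u|\le|\Xi|$. The density of $\arccos\mathsf R(u)$ on $[0,\pi]$ is
$$\mathcal J(s-\theta)+\mathcal J(s+\theta)=\sum_{j\le D}c_j\cos(js)\cos(j\theta),$$
a polynomial of degree at most $D$ in $u$. Multiplying these densities gives the last claim. ∎

For a vector $u$, we round its coordinates independently.

### A.2 Exchanging Fields and Paths

**Lemma A.2.** *Let $E$ be a finite-dimensional space of bounded functions on $\mathcal G$, and let $\eta>0$. Suppose that for every $(x,t)$, the map $G\mapsto z_G(x,t)$ is within uniform distance $\eta$ of $E^p$. Then $\mathcal E_{p\dim E}\le2\eta$, with continuous features.*

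*Proof.* Let $z,z'$ solve (1) for the same field and two stopped paths $\mathsf h,\mathsf h'$. Integration by parts gives $|\int_0^sG(z')\,d(\mathsf h-\mathsf h')|\le C\|\mathsf h-\mathsf h'\|_\infty$. By Grönwall's lemma, every $z_G$ is thus $C$-Lipschitz on $\mathcal H$.

Take a finite continuous partition of unity $(\chi_j)$ on $\mathcal H$, subordinate to balls of radius $\eta/C$ with centres $\mathsf h_j$. Choose $F_j\in E^p$ within $\eta$ of $G\mapsto z_G(\mathsf h_j)$. Then $\sum_jF_j(G)\chi_j$ is within $2\eta$ of $z_G$. Expanding the $F_j$ in a basis of $E$ shows that its coordinates lie in the span of $p\dim E$ continuous functions that do not depend on $G$. ∎

### A.3 Maximum Likelihood over a Finite Class

**Lemma A.3.** *Let $\mathcal N$ be a finite set of Borel functions on $\mathcal H$ bounded by $dR+1$, and let $\hat f$ minimize the sample mean of $\ell$ over $\mathcal N$. Then*
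$$\mathbb E\,\mathrm{KL}_\mu(G,\hat f)\le C\min_{f\in\mathcal N}\|f-z_G\|_\infty^2+\frac{C\log\#\mathcal N}{n}.$$

*Proof.* Write $Z_f=\ell(f)-\ell(z_G)$ and $\mathrm{KL}(f)=\mathbb EZ_f$. We have $|Z_f|\le C$. By (2), $\mathrm{KL}(f)$ is comparable to $\iint(f-z_G)^2\,dt\,d\mu$, and therefore $\mathbb EZ_f^2\le C\,\mathrm{KL}(f)$. For a small constant $s>0$, it follows that
$$\mathbb Ee^{-sZ_f}\le1-s\,\mathrm{KL}(f)+s^2\mathbb EZ_f^2\le e^{-s\,\mathrm{KL}(f)/2}.$$
Let $\bar Z_f$ be the sample mean. Independence and Jensen's inequality give
$$\mathbb E\max_{f\in\mathcal N}\big\{\mathrm{KL}(f)/2-\bar Z_f\big\}\le\frac{\log\#\mathcal N}{sn}.$$
Since $\mathbb E\bar Z_{\hat f}\le\min_f\mathrm{KL}(f)$, the result follows. ∎

## B Proofs

### B.1 Proof of Lemma 4.1

We claim that the state equals $y_i+\omega\sum_{j<i}\sigma_j\xi_j$ when $u$ first reaches $y_i/\rho$. For $i=1$ this follows from (3).

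For $i\le K$, the function $g$ equals $\sigma_i\kappa h^\gamma$ on $[y_i-h/4,y_i+h/4]$. Since $K\omega\le h/4$, the state stays in this interval during the $i$-th pause and gains exactly $\sigma_i\xi_i\omega$. The next move adds $h$. This proves the claim by induction.

At time $t_\xi$ the state is therefore $y_{K+1}+\omega\sigma^\top\xi$. Within distance $\omega/4$ of this point, $g$ equals $\varepsilon(-1)^{\sigma^\top\xi}$. As $\varepsilon\le\omega/4$, the state remains there until time $1$. ∎

### B.2 Proof of the Lower Bound in Theorem 3.1

Let $\mu_{J,K}$ be the uniform law on the paths $x_\xi$, and let $\varepsilon$ be as in (4).

**Lemma B.1.** *Let $\mathcal F$ be a linearization of size $m$. There is a set $\Sigma\subset\{0,1\}^K$, depending only on $\mathcal F,J,K$, with $\#\Sigma\le(32m/\varepsilon)^2$ and the following property. If $\sigma\notin\Sigma$ and $g$ is as in Lemma 4.1, then every $f\in\mathcal F$ satisfies*
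$$\int\!\!\int_0^1|f-z_{G_g}|\,dt\,d\mu_{J,K}\ge\frac{\varepsilon}{32}\qquad\text{and}\qquad\mathrm{KL}_{\mu_{J,K}}(G_g,f)\ge c\varepsilon^2.$$

*Proof.* Define the contrast
$$\Gamma f(\xi)=\int_{3/4}^1f(x_\xi,t)\,dt-\int_{1/2}^{3/4}f(x_\xi,t)\,dt.$$
By Lemma 4.1, $\Gamma z_{G_g}(\xi)=(-1)^{\sigma^\top\xi}\varepsilon/16$.

Put $v_\sigma=2^{-K}\sum_\xi(-1)^{\sigma^\top\xi}\,\Gamma\Phi(\xi)\in\ell^2$. Since $\|\Gamma\Phi(\xi)\|_2\le1$, Parseval's identity on the cube gives $\sum_\sigma\|v_\sigma\|_2^2\le1$. Hence $\Sigma=\{\sigma:m\|v_\sigma\|_2>\varepsilon/32\}$ has the stated size. For $\sigma\notin\Sigma$ and $f=\langle\alpha,\Phi\rangle\in\mathcal F$, the $L^1$ distance is at least
$$2^{-K}\sum_\xi(-1)^{\sigma^\top\xi}\,\Gamma(z_{G_g}-f)(\xi)=\frac\varepsilon{16}-\langle\alpha,v_\sigma\rangle\ge\frac\varepsilon{32}.$$

Finally, $\Psi(u)\ge\Psi(-|u|)$. The function $s\mapsto\Psi(-s)$ is convex and increasing on $[0,\infty)$, and is at least $s^2/3$ on $[0,1]$. The second bound follows from (2) and Jensen's inequality. ∎

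With $J=[0,\rho/4]$ and $K=\lceil3\log_2m\rceil$, equation (4) gives, for all large $m$,
$$\varepsilon\ge c(\log m)^{-\gamma(\gamma+1)}\qquad\text{and}\qquad\#\Sigma\le2^{K-1}. \tag{6}$$

Now let $p=1$ and $\dim V\le m$. An element of $V$ within distance $1$ of some $z_G$ is bounded by $dR+1$. By Lemma 2.3, all such elements lie in one linearization of size $(dR+1)m$. Lemma B.1 and (6), applied at this size, prove the lower bound for large $m$. Monotonicity of $\mathcal E_m$ covers the remaining $m$.

For $p>1$, use $G_g$, evaluated at the first coordinate of the state, as the first row of the field. Set the other rows to zero. ∎

### B.3 Proof of the Upper Bound in Theorem 3.1

By Lemma A.2, we may fix $(x,t)$ and approximate $z_G(x,t)$ as a function of $G$. We do so by piecewise polynomials. Throughout, $K=2^k$ with $k\ge1$, and $\delta=K^{-\gamma}$.

**Localization.** We first divide $\mathcal G$ into pieces on which the trajectory is known to accuracy $\delta$. The counting argument is that of Kolmogorov & Tikhomirov (1959), carried out along the trajectory.

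**Lemma B.2.** *There is a family of at most $e^{CK}$ pairs $(\mathcal C,A)$, called cells, with $\emptyset\ne\mathcal C\subset\mathcal G$, $0\in A\subset\mathbb R^p$ and $\#A\le K$, that has the following properties.*

*(a) In every cell, $|G(y)-G'(y)|\le C(K^{-1}+\operatorname{dist}(y,A))^\gamma$ for all $G,G'\in\mathcal C$ and $y\in\mathbb R^p$.*

*(b) For every $x\in\mathcal X$, there is a subfamily, called the cells of $x$, whose sets $\mathcal C$ partition $\mathcal G$. In each of them, for all $G,G'\in\mathcal C$ and $t\in[0,1]$,*
$$|z_G(x,t)-z_{G'}(x,t)|\le C\delta,\qquad\operatorname{dist}(z_G(x,t),A)\le C_0/K.$$

*Proof.* Define the rounded jet $\mathsf j(G,a)=(\lfloor K^{\gamma-|\nu|}\partial^\nu G(a)\rfloor)_{|\nu|\le r}$, with rounding applied to each entry. By (5),
$$\mathsf j(G,a)=\mathsf j(G',a)\quad\Longrightarrow\quad|G(y)-G'(y)|\le C(K^{-1}+|y-a|)^\gamma. \tag{7}$$

Fix $x$. We build nested partitions of $\mathcal G$, starting from a single class at stage $0$. At stage $l<K$, choose a representative $G^*$ in each class. Let $a_l$ be a point of $K^{-1}\mathbb Z^p$ nearest to $z_{G^*}(x,l/K)$, and split the class according to the value of $\mathsf j(\cdot,a_l)$.

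Let $\vartheta_l$ be the supremum of $|z_G(x,t)-z_{G'}(x,t)|$ over $t\le l/K$ and over $G,G'$ in a common class at stage $l$. Then $\vartheta_0=0$ and $\vartheta_l\le2dR$. Every $G$ in a class at stage $l$ satisfies
$$|z_G(x,t)-a_l|\le\vartheta_l+C/K\qquad\text{for }l/K\le t\le(l+1)/K. \tag{8}$$
Suppose that $G$ and $G'$ are still together at stage $l+1$. On this time interval, (7), (8) and $\gamma\ge1$ give
$$|G(z_G)-G'(z_{G'})|\le C(\delta+\vartheta_l)+C|z_G-z_{G'}|.$$
Grönwall's lemma yields $\vartheta_{l+1}\le e^{C/K}(\vartheta_l+C\delta/K)$. Hence $\vartheta_l\le C\delta\le C/K$ for all $l\le K$.

The right side of (8) is now at most $C_0/K$ for a constant $C_0$. This proves (b) for the final classes, with $A=\{a_0,\dots,a_{K-1}\}$. It also shows that
$$a_0=0,\qquad a_l\in K^{-1}\mathbb Z^p,\qquad|a_{l+1}-a_l|\le2C_0/K. \tag{9}$$

Define the cells to be all nonempty sets $\{G:\mathsf j(G,a_l)=\mathsf j_l\text{ for all }l<K\}$, paired with $A=\{a_0,\dots,a_{K-1}\}$, where $(a_l)$ satisfies (9). They include the final classes of every $x$, and (a) follows from (7).

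There are at most $C^K$ sequences satisfying (9), and at most $(CK)^C$ values of $\mathsf j_0$. By (5), the jet $\mathsf j_l$ determines $\partial^\nu G(a_{l+1})$ to within $CK^{|\nu|-\gamma}$. This leaves at most $C$ values for $\mathsf j_{l+1}$. There are thus at most $e^{CK}$ cells. ∎

**Polynomials on a Cell.** Fix a cell $(\mathcal C,A)$. For integers $s\ge1$, put
$$\Lambda_s=\{a\in2^{-s}K^{-1}\mathbb Z^p:\operatorname{dist}(a,A)\le(C_0+1)/K\},$$
so that $\#\Lambda_s\le CK2^{sp}$. Let $\pi_s:\mathbb R^p\to\Lambda_s$ be a Borel nearest-point map. If $\operatorname{dist}(y,A)\le C_0/K$, then $y$ is within $2^{-s}/K$ of $\Lambda_s$, and therefore
$$|\pi_s(w)-y|\le2|w-y|+2^{-s}/K\qquad\text{for all }w\in\mathbb R^p. \tag{10}$$

For $a\in\Lambda_s$ and $|\nu|\le r$, regard each entry of $\partial^\nu G(a)$ as a variable of weight $s$. Let $\mathcal P_q$ be the space of functions on $\mathcal C$ spanned by the monomials of total weight at most $q$. Thus $\mathcal P_0$ consists of the constants, and $\mathcal P_q\mathcal P_{q'}\subset\mathcal P_{q+q'}$. Evaluating the generating function of the monomials at $\lambda=2^{-p-1}$ gives
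$$\dim\mathcal P_q\le\lambda^{-q}\prod_{s\ge1}(1-\lambda^s)^{-CK2^{sp}}\le e^{C(q+K)}. \tag{11}$$

For a bounded vector- or matrix-valued function $f$ on $\mathcal C$, let $e_q(f)$ be its uniform distance to the functions with entries in $\mathcal P_q$.

**The Case $\gamma>1$.** Put $b=\gamma^2>1$, and define the seminorm
$$[f]=\max_{0\le q\le K}(q+1)^b\,e_q(f).$$
The next estimate is the main step. Like the composition inequality of Moser (1966), it is linear in the strong seminorm.

**Lemma B.3.** *Let $(\mathcal C,A)$ be a cell of $x$, and let $t\in[0,1]$. Define $f(G)=z_G(x,t)$ and $F(G)=G(f(G))$ on $\mathcal C$. Then $[F]\le C(\delta+[f])$.*

*Proof.* Put $M=1+[f]/\delta$. By Lemma B.2(b) and the definition of $[f]$,
$$e_q(f)\le C\delta\min\{1,M(q+1)^{-b}\}\qquad(0\le q\le K).$$
Fix $1\le q\le K$ and let $L=\lfloor\log_2q\rfloor$. Let $P_{-1}$ be a best approximation of $f$ from $\mathcal P_0$. For $0\le l\le L$, let $P_l$ be one from $\mathcal P_{2^l}$, and put $Q_l=P_l-P_{l-1}$. Then
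$$\|Q_l\|_\infty\le B_l:=C\delta\min\{1,M2^{-lb}\},\qquad\eta:=\|f-P_L\|_\infty\le C\delta\min\{1,Mq^{-b}\}.$$

*Step 1: locating the state.* Let $S=\sum_{l=0}^L(2^lB_l)^{1/2}$. The terms grow geometrically while $2^l\le M^{1/b}$. They decay geometrically afterwards, because $b>1$. Hence $S^2\le C\delta M^{1/b}$.

Set $D_l=\lfloor q\,2^{-l}(2^lB_l)^{1/2}/S\rfloor$. Then
$$\sum_l2^lD_l\le q,\qquad\sum_l\frac{B_l}{D_l+1}\le\frac{S^2}q. \tag{12}$$
Using independent roundings, define the random vector
$$U=P_{-1}+\sum_{l=0}^L\mathsf R_{D_l,B_l}(Q_l(G)).$$
Lemma A.1, Minkowski's inequality and (12) give
$$\mathbb E|U-P_L(G)|^\gamma\le C\delta^\gamma M^{\gamma/b}q^{-\gamma}\le C\delta Mq^{-b}. \tag{13}$$
The last inequality uses $\gamma\le b$ and $\delta^{\gamma-1}=K^{-(b-\gamma)}\le q^{-(b-\gamma)}$.

*Step 2: expanding the field at that location.* Define
$$\widetilde F(G)=\sum_{a\in\Lambda_q}\mathbb P\big(\pi_q(U)=a\big)\,(\mathsf T_aG)(P_L(G)).$$
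By Lemma A.1 and (12), each probability belongs to $\mathcal P_{pq}$ as a function of $G$. The entries of $(\mathsf T_aG)(P_L(G))$ belong to $\mathcal P_{q+rq}$. Thus $\widetilde F$ has entries in $\mathcal P_{q_0q}$, where $q_0=p+r+1$.

Applying (10) with $y=f(G)$ gives
$$|\pi_q(U)-P_L|\le2|U-P_L|+3\eta+2^{-q}/K.$$
By (5) and the Lipschitz property of $G$,
$$|\widetilde F-F|\le C\,\mathbb E|\pi_q(U)-P_L|^\gamma+C\eta\le C\big(\mathbb E|U-P_L|^\gamma+\eta^\gamma+\delta2^{-q\gamma}+\eta\big).$$
Since $\eta\le C$, we have $\eta^\gamma\le C\eta$. Together with (13), this yields
$$e_{q_0q}(F)\le C\delta Mq^{-b}\qquad(1\le q\le K).$$

*Step 3: conclusion.* For $q_0\le j\le K$, take $q=\lfloor j/q_0\rfloor$ to obtain $(j+1)^be_j(F)\le C\delta M$. For $j<q_0$, the two parts of Lemma B.2 give $e_j(F)\le e_0(F)\le C\delta$. Hence $[F]\le C\delta M=C(\delta+[f])$. ∎

Write $f_t,F_t$ for these functions at time $t$. Both are Lipschitz in $t$ for the uniform norm on $\mathcal C$, so $f_t=\int_0^tF_s\,\dot x(s)\,ds$ holds as a Bochner integral. The seminorm $[\cdot]$ is continuous for that norm. Therefore $t\mapsto[f_t]$ is continuous, and
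$$[f_t]\le d\int_0^t[F_s]\,ds\le C\int_0^t(\delta+[f_s])\,ds.$$
Grönwall's lemma gives $[f_t]\le C\delta$. On every cell of $x$, we conclude that
$$e_K(f_t)\le C\delta K^{-\gamma^2}=CK^{-\gamma(\gamma+1)}. \tag{14}$$

**The Case $\gamma=1$.** The geometric decay in Step 1 now fails, so we round a Picard iteration instead. The scheme adapts the control variates of Kacewicz (2006) and the multilevel treatment of indefinite integrals of Heinrich & Milla (2011).

Fix a cell of $x$ and a field $G_0\in\mathcal C$. By Lemma B.2(a), $|G-G_0|\le C/K$ on $\Lambda_k$ for all $G\in\mathcal C$. Let $\mathcal Y$ be the finite set of functions $y:[0,1]\to\Lambda_k$ that depend only on $\lfloor K^2t\rfloor$. We define a random transition $y\mapsto y'$ on $\mathcal Y$.

For each dyadic interval $I\subset[0,1)$ of length $|I|\ge1/K$, put
$$u_I=\int_I(G-G_0)(y)\,dx.$$
Its entries belong to $\mathcal P_k$, and $|u_I|\le B_I:=C|I|/K$. Draw $\hat u_I=\mathsf R_{K|I|,B_I}(u_I)$ independently, so that $\mathbb E|\hat u_I-u_I|\le CK^{-2}$.

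Let $\mathcal I(s)$ be the binary decomposition of $[0,\lfloor Ks\rfloor/K)$ into at most $k+1$ such intervals. Set
$$w(s)=\int_0^sG_0(y)\,dx+\sum_{I\in\mathcal I(s)}\hat u_I,\qquad y'(t)=\pi_k\big(w(\lfloor K^2t\rfloor/K^2)\big).$$
The omitted integral of $(G-G_0)(y)$ over $[\lfloor Ks\rfloor/K,s]$ is at most $CK^{-2}$. Hence $\mathbb E|w(s)-\int_0^sG(y)\,dx|\le CkK^{-2}$. By (10),
$$\mathbb E|y'(t)-z_G(x,t)|\le CkK^{-2}+C\int_0^t|y(s)-z_G(x,s)|\,ds.$$
Start from $y_0\equiv0$ and make $k$ transitions with fresh randomness. Iterating the inequality gives
$$\mathbb E|y_k(t)-z_G(x,t)|\le CkK^{-2}+C^{k+1}/k!\le CkK^{-2},$$
where we used $C^k/k!\le e^{4C}4^{-k}$.

The degrees $K|I|$ sum to $(k+1)K$. By Lemma A.1, each transition probability therefore belongs to $\mathcal P_{pk(k+1)K}$. It follows that $G\mapsto\mathbb Ey_k(t)$ has entries in $\mathcal P_{pk^2(k+1)K}$, and so
$$e_{pk^2(k+1)K}(f_t)\le CkK^{-2}. \tag{15}$$

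**Final Bound.** Let $q$ be the degree in (14) or (15). Let $E$ be the sum over all cells of the spaces $\mathcal P_q$, with each function extended by zero outside its set $\mathcal C$. This space does not depend on $(x,t)$. By Lemma B.2 and (11), $\log\dim E\le CK$ if $\gamma>1$, and $\log\dim E\le Ck^3K$ if $\gamma=1$.

The cells of $x$ partition $\mathcal G$, so the bound (14) or (15) controls the distance from $G\mapsto z_G(x,t)$ to $E^p$. Apply Lemma A.2, with the largest $k$ for which our bound on $p\dim E$ is at most $m$.

For $\gamma>1$ we have $K\ge c\log m$. For $\gamma=1$ we have $k\le C\log\log m$ and $K\ge c\log m/(\log\log m)^3$. This proves the upper bound for large $m$, and $\mathcal E_m\le dR$ covers the rest. ∎

### B.4 Proof of Proposition 3.2

Let $h=\rho/(2(N+3))$ and $g=\sum_{i=1}^{N+2}(-1)^i\psi_{ih,h}$. For $\theta\in[0,1/2]$, let $u$ move until time $\theta$ and then pause. Consider the history at time $\theta+1/2$.

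It consists of two line segments. The first is proportional to $\theta$, and the second does not depend on $\theta$. By Chen's identity, $\alpha^\top\mathbf S_N$ is a polynomial $P(\theta)$ of degree at most $N$. By (3), the state for $\theta_i=ih/\rho$ equals $\rho\theta_i+(-1)^i\kappa h^\gamma/2$.

If the uniform error were less than $\kappa h^\gamma/2$, then $P(\theta)-\rho\theta$ would alternate strictly in sign at $N+2$ points. This is impossible for a polynomial of degree at most $N$. ∎

### B.5 Proof of Theorem 3.3

**Lower bound in (i).** Take $m=n^\zeta$, choose $J,K$ as in (6), and let $\mu=\mu_{J,K}$. The law of the training paths and of the auxiliary randomness does not depend on $\sigma$. Given these variables, the linearization is fixed. By Lemma B.1 and (6), at least half of the fields $G_{g_\sigma}$ then have divergence at least $c\varepsilon^2$ from every one of its elements. The risk averaged over $\sigma$ is therefore at least $c\varepsilon^2/2$, and so is the largest risk.

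**Upper bound in (i).** Take $m=\lfloor n^{\min(\zeta,1)/2}\rfloor$ and the space $V$ given by Theorem 3.1. For large $n$, its ball of radius $dR+1$ contains the approximants of all $z_G$. This ball has a $1/n$-net $\mathcal N$ with $\log\#\mathcal N\le Cm\log n$.

By Lemma 2.3, maximum likelihood over $\mathcal N$ is $n^\zeta$-linearized for large $n$. By Lemma A.3, its risk is at most
$$C\,\mathsf L(m)^2(\log m)^{-2\gamma(\gamma+1)}+Cn^{-1/2}\log n,$$
which has the required order.

**Part (ii).** For $k\ge1$, let $J_k=[\rho/(4(k+1)),\rho/(4k)]$, and set
$$\mu=\sum_{k\ge1}\frac{\mu_{J_k,2^k}}{k(k+1)}.$$
Draw independent uniform vectors $\sigma^{(k)}\in\{0,1\}^{2^k}$. Build $g_{\sigma^{(k)}}$ on $J_k$ with $K=2^k$, and let $g=\sum_kg_{\sigma^{(k)}}$. All bases are disjoint, so $G_g\in\mathcal G$, and Lemma 4.1 applies on each $J_k$. By (4), the corresponding amplitude satisfies $\varepsilon_k\ge ck^{-2\gamma^2}2^{-k\gamma(\gamma+1)}$.

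Given $m\ge2$, let $k$ be the least integer with $2^k\ge5\log_2m$. Apply Lemma B.1 to $\mathcal F_m$, $J_k$ and $K=2^k$. The probability that $\sigma^{(k)}\in\Sigma$ is at most $(32m/\varepsilon_k)^2m^{-5}$, which is below $m^{-2}$ for large $m$. By the Borel–Cantelli lemma, almost surely, for all large $m$,
$$\inf_{f\in\mathcal F_m}\mathrm{KL}_\mu(G_g,f)\ge\frac{c\,\varepsilon_k^2}{k(k+1)}\ge c\,k^{-4\gamma^2-2}\,2^{-2k\gamma(\gamma+1)}.$$
Since $2^k\le10\log_2m$, any such realization of $G_g$ serves as $G_\star$.

**Part (iii).** For $p=1$, the class $\mathcal G$ has an $\eta$-net for the uniform norm on $[-dR,dR]$ with at most $\exp(C\eta^{-1/\gamma})$ elements (Kolmogorov & Tikhomirov, 1959). By Grönwall's lemma, the corresponding solutions form a $C\eta$-net of $\{z_G:G\in\mathcal G\}$. Lemma A.3 bounds the risk by $C(\eta^2+\eta^{-1/\gamma}/n)$. Choosing $\eta=n^{-\gamma/(2\gamma+1)}$ completes the proof. ∎
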